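# Minimax Density Estimation and Truncated Nearest-Neighbor Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Burman and Nolan proposed a hybrid of the kernel and nearest-neighbor density estimates, whose bandwidth is the $k$th nearest-neighbor distance truncated at $tk/n$. From experience they suggested taking $t$ near the standard deviation. This paper asks whether the hybrid is optimal for a natural family of densities on which neither parent is. The setting is the real line, $L_1$ loss, and a symmetric unimodal Lipschitz kernel supported on $[-1,1]$. For unimodal densities with height at most $M$ and standard deviation at most $\sigma$, where $M\sigma\ge2$, the worst-case risk is found up to constants for every $n$, $k$ and $t$. With $t=\sigma$ and a suitable $k$ it has the minimax order $\min\{1,(\log(1+M\sigma)/n)^{1/3}\}$. Each parent can miss this order by an arbitrarily large factor. The sample standard deviation and an explicit choice of $k$ attain it without knowledge of $M$ or $\sigma$. For Student densities with less than one degree of freedom, the hybrid beats both optimally tuned parents by a power of $n$. The upper bounds come from a finite-sample inequality valid for every density.

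**keywords:** density estimation, nearest-neighbor distance, truncation, unimodal density, minimax risk, $L_1$ loss, adaptation.

## 1. Introduction

A nearest-neighbor bandwidth follows the height of the density, but it becomes very large in the tails. Burman and Nolan (1989) repaired this by truncation. Their simulations favor the resulting hybrid over both parents for a wide range of truncation levels, and they recommend a level near the standard deviation. Their asymptotic theory neither separates the hybrid from the kernel estimate nor selects a level.

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on the line with density $p$, and let $r_k(x)$ be the distance from $x$ to its $k$th nearest observation. For a kernel $\omega$, the hybrid is

$$
\hat p_{k,t}(x)=\frac1{n\,h(x)}\sum_{i=1}^n\omega\Big(\frac{x-X_i}{h(x)}\Big),\qquad h(x)=\min\Big(r_k(x),\frac{tk}{n}\Big).
$$

One parent is the nearest-neighbor estimate $\hat p_{k,\infty}$ (Moore and Yackel 1977). The other is the kernel estimate, in which $h$ is a constant.

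Is there a natural family of densities for which the hybrid is optimal and neither parent is? If so, which truncation levels are optimal? We show that, under $L_1$ loss and for the kernels specified in Section 3, the unimodal densities of given height and spread form such a family. The worst-case risk of the hybrid can be determined over the whole $(k,t)$ plane, and it supports the standard deviation rule.

Birgé (1987a) showed that the minimax $L_1$ risk for decreasing densities on $[0,L]$ bounded by $M$ has order $(\log(1+ML)/n)^{1/3}$. That order is attained by histograms and variable kernel estimates whose windows widen away from a known mode (Birgé 1987b, Biau and Devroye 2003). For compactly supported densities with an unknown mode it is attained by shape-constrained procedures (Birgé 1997; Baraud, Halconruy and Maillard 2022). The hybrid locates no mode and imposes no shape. It is also an unlikely candidate, since Terrell and Scott (1992) found that nearest-neighbor estimates perform poorly in one dimension under quadratic loss.

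The closest work is that of Zhao and Lai (2020). They study the hybrid with the uniform kernel, for which the untruncated estimate has infinite $L_1$ error. They show that it improves on the kernel estimate over certain classes of smooth heavy-tailed densities. Their bound requires pointwise control of two derivatives and carries a factor $\log^2n$. On the line, it misses their minimax lower bound by a power of $n$ in the range where it beats the kernel estimate. Our results for unimodal densities need no smoothness, hold for each $n$, and match up to constants.

The proof of the basic inequality cuts the density into horizontal layers and treats each layer at its own bandwidth. It borrows the $K$-functional of approximation theory (DeVore and Lorentz 1993) and Whitney's decomposition (Stein 1970). Smoothing operators with a variable radius, as in Lemma 6, are studied in analysis as variable step mollifiers (Hintermüller, Papafitsoros and Rautenberg 2020). We do not treat quadratic loss, or Burman and Nolan's second device of smoothing $r_k$.

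Section 2 gives a heuristic account of what truncation accomplishes. The results are stated in Section 3 and proved in Section 4. Two lemmas are proved in the Appendix.

## 2. Truncation

Throughout, put

$$
\epsilon=k/n,\qquad a=t\epsilon,\qquad H(\lambda)=\epsilon\min(t,1/\lambda).
$$

Burman and Nolan's approximation $r_k(x)\approx\epsilon/2p(x)$ suggests a bandwidth of order $H(p(x))$. For a unimodal density of height $M$, the integrated bias should then be at most of order

$$
\int H(p)\,|p'|=2\int_0^MH(\lambda)\,d\lambda,\qquad\text{where}\quad \int_0^MH(\lambda)\,d\lambda\le2\epsilon\log(1+Mt). \tag{1}
$$

Each doubling of height between $1/t$ and $M$ costs about $\epsilon$. Truncation stops the count at $1/t$.

The price appears in the integrated standard deviation, which should be of order

$$
\int\sqrt{\frac{p}{nH(p)}}\le k^{-1/2}\Big(1+t^{-1/2}\int\sqrt p\Big).
$$

If $P$ has mean $b$ and standard deviation $\sigma$, the Cauchy–Schwarz inequality gives

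$$
\Big(\int\sqrt p\Big)^2\le\int\big(\sigma^2+(x-b)^2\big)p(x)\,dx\int\frac{dx}{\sigma^2+(x-b)^2}=2\pi\sigma. \tag{2}
$$

So the price is only a constant factor once $t\ge\sigma$.

This reasoning is heuristic. The approximation to $r_k$ fails near jumps, on narrow spikes and in the tails, and the worst cases lie in such places. Only the inequalities in (1) and (2) are used below.

## 3. Risk Bounds

Assume that $\omega$ is an even density, Lipschitz on the line, nonincreasing in $|x|$, and zero outside $[-1,1]$. The Epanechnikov kernel is an example. The parameters range over $2\le k\le n$ and $0<t\le\infty$.

Positive constants $c,C$ depend only on $\omega$, and also on $\nu$ when a Student density is involved. The symbol $\asymp$ denotes two-sided bounds with such constants. Write $\|\cdot\|$ for the $L_1$ or total variation norm, $|A|$ for Lebesgue measure, $B(x,r)=[x-r,x+r]$, and $P_n$ for the empirical distribution. Suprema over $I$ range over intervals.

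Let $E_\lambda=\{p>\lambda\}$. Let $\kappa(\lambda)$ be the least number of intervals that make up $E_\lambda$ up to a null set, possibly $\infty$. Define

$$
V=\int\min\Big\{p,\sqrt{\frac p{kt}}\Big\},\qquad
J_1=\int_0^\infty\min\{|E_\lambda|,\ \kappa(\lambda)H(\lambda)\}\,d\lambda,\qquad
J_2=\int H(p)^2|p''|.
$$

Take $J_2=\infty$ unless $p$ is twice continuously differentiable and $t<\infty$. The arguments $(k,t)$ are displayed when needed.

**1 THEOREM:** *For every density $p$ and all $n,k,t$,*

$$
\mathbf E\|\hat p_{k,t}-p\|\le C\big\{k^{-1/2}+V+\min(J_1,J_2)\big\}.\qquad\square
$$

Let $\mathcal U(M,\sigma)$ be the class of densities that are bounded by $M$, have standard deviation at most $\sigma$, and are unimodal in the sense that each $E_\lambda$ is an interval. Assume $M\sigma\ge2$, and put

$$
S=\log(1+M\sigma),\qquad R(k,t)=\sup_{p\in\mathcal U(M,\sigma)}\mathbf E\|\hat p_{k,t}-p\|.
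$$

**2 THEOREM:** *Uniformly in $n,k,t$ and in $M,\sigma$ with $M\sigma\ge2$,*

$$
R(k,t)\asymp\min\Big\{1,\ \sqrt{\frac{1+\sigma/t}{k}}+\frac kn\log\Big(1+M\min\Big(t,\frac{n\sigma}k\Big)\Big)\Big\}.\qquad\square
$$

**3 COROLLARY:** *Let $M\sigma\ge2$, and write $\langle x\rangle=\min\{1,(x/n)^{1/3}\}$.*

*(a) The minimax $L_1$ risk over $\mathcal U(M,\sigma)$ is of order $\langle S\rangle$, and $\inf_kR(k,\sigma)\asymp\langle S\rangle$.*

*(b) If $\sigma\le t<\infty$, then $\inf_kR(k,t)\le C\langle\log(1+Mt)\rangle$. If $t\le\sigma$, then $\inf_kR(k,t)\ge c\langle(\sigma/t)\log(1+Mt)\rangle$.*

*(c) The nearest-neighbor parent satisfies $\inf_kR(k,\infty)\asymp\langle S+\log n\rangle$.*

*(d) For every constant bandwidth, the kernel parent has worst-case risk at least $c\langle M\sigma\rangle$.* $\square$

For example, when $M\sigma=\log n$, each parent exceeds the minimax risk by a factor of at least $c(\log n/\log\log n)^{1/3}$. By (b), a level above $\sigma$ costs at most a logarithm, while a level in $[1/M,\sigma]$ costs a power of $\sigma/t$, up to logarithms. This fits the wide range of effective levels in Burman and Nolan's simulations.

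The tuning can be done from the same sample. Let $\hat\sigma^2=n^{-1}\sum(X_i-\bar X)^2$. Put $m=\lceil n^{2/3}\rceil$ and

$$
\hat M=\frac{m}{2n\min_xr_m(x)},\qquad \hat S=\log(e+\hat M\hat\sigma).
$$

Let $\hat k$ be the largest power of two not exceeding $\max\{2,(n/\hat S)^{2/3}\}$.

**4 THEOREM:** *For all $n\ge2$ and all $M,\sigma$ with $M\sigma\ge2$,*

$$
\sup_{p\in\mathcal U(M,\sigma)}\mathbf E\|\hat p_{\hat k,\hat\sigma}-p\|\le C\langle S\rangle.\qquad\square
$$

The last result separates the hybrid from both parents at a single smooth density, even when the parents are tuned with knowledge of it.

**5 THEOREM:** *Let $p(x)$ be proportional to $(1+x^2)^{-(1+\nu)/2}$, with $0<\nu<1$. For all large $n$, the choices $k=\lceil n^{(2+2\nu)/(3+2\nu)}\rceil$ and $t=k^{(1-\nu)/(2\nu)}$ give*

$$
\mathbf E\|\hat p_{k,t}-p\|\le Cn^{-(1+\nu)/(3+2\nu)}.
$$

*The risk of the nearest-neighbor parent is at least $cn^{-1/3}$ for every $k$. The risk of the kernel parent is at least $cn^{-2\nu/(2+3\nu)}$ for every bandwidth.* $\square$

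The hybrid's exponent exceeds both of the others for every $\nu\in(0,1)$. At $\nu=2/3$ it is $5/13$, against $1/3$ for each parent.

## 4. Proofs

For a positive function $h$ and a finite signed measure $\mu$, define

$$
T_h\mu(x)=\frac1{h(x)}\int\omega\Big(\frac{x-y}{h(x)}\Big)\mu(dy).
$$

Integrable functions are identified with measures. The hybrid is $T_hP_n$, and its bandwidth is 1-Lipschitz and almost surely positive. For $f\in L_1$ put

$$
K(f,\rho)=\inf\{\|f-u\|+\rho^2\|u''\|:\ u\in C^2\cap L_1\}.
$$

This is a seminorm in $f$, bounded by $\|f\|$. Write $\phi_\rho=\rho^{-1}\phi(\cdot/\rho)$.

**LEMMA 6:** *Let $h$ be positive and 1-Lipschitz.*

*(a) $\|T_h\mu\|\le C\|\mu\|$.*

*(b) If $\mu$ is carried by an interval $Q$, and $h(y)\ge4|Q|$ for some $y\in Q$, then $\|T_h\mu\|\le C\sup_I|\mu I|$.*

*(c) If $\phi$ is an even density on $[-1,1]$, then $\|\phi_\rho*f-f\|\le2K(f,\rho)$.*

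*(d) If $f$ vanishes outside $\{h\le\rho\}$, then $\|T_hf-f\|\le CK(f,\rho)$.* $\square$

By (a), the $L_1$ error of the hybrid is bounded by a constant, whatever its parameters. The next lemma supplies lower bounds.

**LEMMA 7:** *(a) Let $p$ be uniform on $[0,2]$ or a density of Theorem 5. There is a constant $c_0>0$ such that, if $b=\min(a,\epsilon)\le c_0$, then*

$$
\mathbf E\|\hat p_{k,t}-p\|\ge c\min\{1,(nb)^{-1/2}\}.
$$

*The same holds for the kernel estimate with bandwidth $b\le c_0$.*

*(b) Let $u=\min(a,\epsilon/8\mu)$. If $p=\mu$ on $(x_0-2u,x_0)$ and $p\le\mu/2$ on $(x_0,x_0+2u)$, then*

$$
\mathbf E\int_{B(x_0,u)}|\hat p_{k,t}-p|\ge c\,\epsilon\min(1,\mu t).\qquad\square
$$

**PROOF OF THEOREM 1:** We may take $t<\infty$. The case $t=\infty$ then follows from Fatou's lemma, because $V\to0$ as $t\to\infty$ and $J_1$ increases with $t$. Put $J=\min(J_1,J_2)$ and

$$
W_k=(P_n+P)\{y:\ PB(y,r_k(y))\notin[\epsilon/2,2\epsilon)\}.
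$$

For fixed $y$, the variable $PB(y,r_k(y))$ is Beta$(k,n-k+1)$. For $y=X_i$ it is Beta$(k-1,n-k+1)$. Chebyshev's inequality gives $\mathbf EW_k\le C/k$.

We construct a random variable $Z_{k,t}$ for which

$$
\|T_hp-p\|\le C(J+W_k), \tag{3}
$$

$$
\|T_{h'}(P_n-P)\|\le C(Z_{k,t}+W_k)\quad\text{for all } h'=\min(r_k,t'\epsilon),\ t'\ge t, \tag{4}
$$

$$
\mathbf EZ_{k,t}\le C(k^{-1/2}+V+J),\qquad\operatorname{var}Z_{k,t}\le1/n. \tag{5}
$$

Inequalities (3) and (4) hold for every sample of distinct points. The theorem follows from (3)–(5).

*Layers.* Fix a concave $C^2$ function $\psi$ with $\psi(u)=u$ on $[0,1]$ that is constant on $[2,\infty)$. Put

$$
\lambda_j=2^j/t,\qquad \psi_j(u)=\lambda_j\psi(u/\lambda_j)\quad(j\ge0),\qquad\psi_{-1}=0,\qquad p_j=\psi_j(p)-\psi_{j-1}(p).
$$

The functions $\psi_j'-\psi_{j-1}'$ are nonnegative and sum to one. Hence $p_j\ge0$ and $p=\sum p_j$. Also $\psi_j\le2\lambda_j$, and for $j\ge1$ the layer $p_j$ vanishes outside $G_j=\{p>\lambda_{j-1}\}$.

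Put $\rho_0=a$ and $\rho_j=8\epsilon/\lambda_j$ for $j\ge1$. We first show

$$
D:=\sum_{j\ge0}K(p_j,\rho_j)\le CJ. \tag{6}
$$

For $J_1$, write

$$
p_j=\int 1_{E_\lambda}\,(\psi_j'-\psi_{j-1}')(\lambda)\,d\lambda .
$$

On the support of the weight, $\rho_j\le16H(\lambda)$. Mollifying each interval of $E_\lambda$ gives $K(1_{E_\lambda},\rho)\le\min\{|E_\lambda|,C\rho\kappa(\lambda)\}$. Minkowski's inequality and a sum over $j$ give $D\le CJ_1$.

For $J_2$, assume it is finite and put $f=\psi_j(p)$. By concavity, $(f'')_+\le|p''|1\{p<2\lambda_j\}$, which is integrable. If $\chi$ is a smooth cutoff decreasing in $|x|$, then

$$
\int f''(x)\chi(x/L)\,dx=L^{-2}\int f(x)\chi''(x/L)\,dx\to0\qquad(L\to\infty).
$$

So the positive and negative parts of $f''$ have the same integral. It follows that $\|p_j''\|\le4\int_{\{p<2\lambda_j\}}|p''|$. Since $\sum_j\rho_j^21\{p<2\lambda_j\}\le CH(p)^2$, we obtain $D\le CJ_2$.

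*Interior points.* For $j\ge1$, call $y$ *$j$-interior* if $|B(y,\rho_j)\setminus G_j|\le\rho_j/2$. An interval of length $\rho_j$ containing such a point meets $G_j$ in measure at least $\rho_j/2$. Therefore

$$
\text{every interval of length at least $\rho_j$ that contains a $j$-interior point has $P$-mass at least }2\epsilon. \tag{7}
$$

Let $w_j$ be the restriction of $p_j$ to the points that are not $j$-interior, and let $w=\sum_{j\ge1}w_j$. Write $\bar p_j(x)$ for the average of $p_j$ over $B(x,\rho_j)$. By Fubini's theorem and Lemma 6(c),

$$
\|w_j\|\le\frac2{\rho_j}\int_{G_j^c}\int_{B(x,\rho_j)}p_j(y)\,dy\,dx=4\int_{G_j^c}|\bar p_j-p_j|\le8K(p_j,\rho_j).
$$

Thus

$$
\|w\|\le8D. \tag{8}
$$

*The bias.* Put $p_j^*=p_j1\{h\le\rho_j\}$, so that $p_0^*=p_0$. If $y$ is $j$-interior and $h(y)>\rho_j$, then $PB(y,r_k(y))\ge2\epsilon$ by (7). Consequently

$$
\sum_j\|p_j-p_j^*\|\le\|w\|+W_k .
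$$

Apply Lemma 6(d) to $p_j^*$ and Lemma 6(a) to $p_j-p_j^*$. This gives

$$
\|T_hp_j-p_j\|\le CK(p_j,\rho_j)+C\|p_j-p_j^*\|.
$$

Summation, (6) and (8) prove (3).

*Cells.* Let $s(x)$ be the smallest radius with $PB(x,s(x))=\epsilon/2$. Put $g=\min(s,a)$ and $B_x=B(x,g(x))$. The function $g$ is positive, bounded and 1-Lipschitz.

The maximal dyadic intervals $Q$ satisfying $4|Q|\le\inf_Qg$ partition the line. Call them cells. The parent of a cell fails the condition, so for $x\in Q$,

$$
4|Q|\le g(x)\le10|Q|,\qquad Q\subset B_x,\qquad PQ\le PB_x\le\epsilon/2.
$$

Define

$$
Z_{k,t}=\sum_Q\sup_I|(P_n-P)(Q\cap I)|.
$$

Consider the restriction of $P_n-P$ to a cell $Q$. If $r_k(y)\ge s(y)$ for some $y\in Q$, then $h'(y)\ge4|Q|$ and Lemma 6(b) applies. Otherwise all of $Q$ lies in the set defining $W_k$, and Lemma 6(a) applies. This proves (4).

Changing one observation changes $Z_{k,t}$ by at most $2/n$. The Efron–Stein inequality gives the variance bound in (5).

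If $x_0$ is the left endpoint of $Q$, then $(P_n-P)[x_0,u]/(1-P[x_0,u])$ is a martingale in $u\in Q$. Doob's inequality, together with the trivial bound $(P_n+P)Q$, gives

$$
\mathbf EZ_{k,t}\le C\sum_Q\theta(Q),\qquad\theta(Q)=\min\{PQ,\sqrt{PQ/n}\}.
$$

To bound this sum, divide the cells into three types.

*Type 1: for some $x\in Q$, the interval $B_x$ contains a $j$-interior point $y$ with $\lambda_j|Q|\ge\epsilon/160$.* Fix one such triple $(x,y,j)$ for each cell. By (7), $|B_x|<\rho_j$, so $Q\subset B(y,\rho_j)$. Also $|Q|\ge\rho_j/1280$.

Since cells are disjoint, the intervals $B(y,\rho_j)$ with a given $j$ have bounded overlap. Each meets $G_j$ in measure at least $\rho_j$. The number of type 1 cells is therefore at most

$$
C\sum_j\frac{|G_j|}{\rho_j}\le\frac C\epsilon\sum_j\lambda_j|G_j|\le\frac C\epsilon .
$$

Each has $\theta(Q)\le\sqrt{\epsilon/n}$, so together they contribute at most $Ck^{-1/2}$.

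*Type 2: not of type 1, and $|Q|\ge a/160$.* Here $\lambda_j|Q|\ge\epsilon/160$ for all $j$. So $Q$ contains no interior point of any layer, and $p=p_0+w$ on $Q$. For each $x\in Q$ we have $\int_Qp_0\le2a\,\bar p_0(x)$.

Put $\Phi(u)=\min\{u,\sqrt{u/(na)}\}$. Averaging over $x\in Q$ gives

$$
\theta(Q)\le\int_Qw+320\int_Q\Phi(\bar p_0).
$$

The function $\Phi$ is increasing and 1-Lipschitz, and $na=kt$. By Lemma 6(c), $\int\Phi(\bar p_0)\le V+2K(p_0,a)$. These cells contribute at most $C(V+D)$.

*Type 3: all other cells.* Here $g<a$ on $Q$, so $PB_x=\epsilon/2$ for $x\in Q$. Let $i\ge0$ be the largest index with $\lambda_i|Q|<\epsilon/160$. The interval $B_x$ contains no $j$-interior point with $j>i$. Hence $p\le2\lambda_i+w$ on $B_x$.

Since $2\lambda_i|B_x|<\epsilon/4$, it follows that $PB_x\le2\int_{B_x}w$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. So the type 3 cells have total $P$-mass at most $4\|w\|$.

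Adding the three contributions, and using (6) and (8), proves (5). $\square$

**PROOF OF THEOREM 2:** Rescale so that $\sigma=1$ and $M\ge2$.

For the upper bound, (2) gives $V\le\sqrt{2\pi/(kt)}$. Since $\kappa\le1$, (1) gives $J_1\le2\epsilon\log(1+Mt)$. The variance of $P$ is at least $\lambda|E_\lambda|^3/12$, so we also have

$$
J_1\le\int_0^{\epsilon^{3/2}}(12/\lambda)^{1/3}\,d\lambda+\int_{\epsilon^{3/2}}^M\frac\epsilon\lambda\,d\lambda\le C\epsilon\log(1+M/\epsilon).
$$

Theorem 1 and Lemma 6(a) give the upper bound.

For the lower bound we first show

$$
R(k,t)\ge c\min\big\{1,\ \epsilon\log\big(1+M\min(t,1/\epsilon)\big)\big\}. \tag{9}
$$

Put $\mu_j=2^{-j}M$. Let $\ell$ be the largest positive integer with $(\ell+1)\epsilon\le1$ and $\mu_\ell\ge\max(1/t,2\epsilon)$. If there is none, let $\ell=0$.

Form a decreasing staircase with steps of heights $\mu_0,\dots,\mu_\ell$. Give the top step mass $1-\ell\epsilon$, and give each other step mass $\epsilon$. The total length is at most $1/M+1\le3/2$, so this density belongs to $\mathcal U(M,1)$.

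Step $j$ has length at least $\epsilon/\mu_j$. Lemma 7(b) therefore applies at the right end of every step, and the intervals of integration are disjoint. Thus

$$
R(k,t)\ge c\,\epsilon\sum_{j\le\ell}\min(1,\mu_jt).
$$

If $Mt\le1$, the first term gives (9). If $Mt>1$, the sum equals $\ell+1$. By maximality of $\ell$, either $(\ell+2)\epsilon>1$ or $M\min(t,1/\epsilon)<2^{\ell+2}$. Either alternative gives (9).

If $\min(a,\epsilon)>c_0$, the right side of (9) is already bounded below by a constant. Otherwise Lemma 7(a), applied to the uniform density on $[0,2]$, gives

$$
R(k,t)\ge c\min\{1,(k\min(1,t))^{-1/2}\}.
$$

Together with (9), this completes the proof. $\square$

**PROOF OF COROLLARY 3:** Again take $\sigma=1$.

For the first claim of (b), put $k=\max\{2,\lfloor(n/\log(1+Mt))^{2/3}\rfloor\}$ in Theorem 2. For the second, apply $x+y\ge(x^2y)^{1/3}$ to the two terms of Theorem 2.

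The upper bound in (a) is the case $t=1$ of (b). For the lower bound we use Birgé (1987a). Let $S'=\log(1+ML)\ge1.3$ and $n\ge39S'$. His theorem says that the minimax $L_1$ risk over nonincreasing densities on $[0,L]$ bounded by $M$ is at least an absolute constant times $(S'/n)^{1/3}$. With $L=2$, this class lies in $\mathcal U(M,1)$ and $S'\ge\log5$. Smaller $n$ are covered because minimax risk is nonincreasing in $n$.

For (c), put $\Lambda=S+\log n$, and note that $\log(1+M/\epsilon)\asymp S+\log(1/\epsilon)$. Taking $k=\max\{2,\lfloor(n/\Lambda)^{2/3}\rfloor\}$ gives the upper bound. For the lower bound there are three cases.

- If $k\le(n/\Lambda)^{2/3}$, the first term of Theorem 2 suffices.
- If $\epsilon>n^{-1/6}$, the second term is at least $cSn^{-1/6}\ge c(\Lambda/n)^{1/3}$.
- Otherwise the second term is at least $c\Lambda k/n\ge c(\Lambda/n)^{1/3}$.

For (d), let the bandwidth be $b$. Under the uniform density on $[0,1/M]$, the expected mass of the kernel estimate on the negative half-line is

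$$
M\int_0^{1/M}\int_{y/b}^\infty\omega(z)\,dz\,dy\ge c\min(1,Mb).
$$

This settles the case $b>c_0$. For $b\le c_0$, combine it with Lemma 7(a) and minimize over $b$. $\square$

**PROOF OF THEOREM 4:** By Lemma 6(a) we may assume $S\le n$. Put $\delta=m/2n$, so that $\delta\asymp n^{-1/3}$ and $\delta\le1/2$. Let $\Omega$ be the event

$$
\sup_I|(P_n-P)I|\le\delta\quad\text{and}\quad\hat\sigma\le n\sigma .
$$

The Dvoretzky–Kiefer–Wolfowitz and Markov inequalities give $\mathbf P(\Omega^c)\le C/n$. So $\Omega^c$ contributes at most $C/n$ to the risk. We now work on $\Omega$.

The shortest interval containing $m$ observations has length $2\delta/\hat M$ and $P$-mass at least $\delta$. Hence $\hat M\le2M$.

Also $P\{p>2\hat M\}\le3\delta$. Otherwise this level set, being an interval, would contain an interval of mass $3\delta$ and length less than $3\delta/2\hat M$. That interval would hold at least $m$ observations, contradicting the definition of $\hat M$.

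Split the integral $J_1$ at $\lambda=2\hat M$ and use (1). Together with $J_1\le1$, this gives

$$
\hat k^{-1/2}+J_1(\hat k,\hat\sigma)\le C(\hat S/n)^{1/3}. \tag{10}
$$

The sample standard deviation may be much smaller than $\sigma$, so we compare it with a different deterministic scale. Let $\tau$ be the infimum of those $v>0$ for which, for some $b$,

$$
P\{|x-b|>u\}\le v^2/u^2+\delta\quad\text{for all }u>0 .
$$

Absolute continuity gives $\tau>0$. Chebyshev's inequality for $P_n$ gives $\hat\sigma\ge\tau$ on $\Omega$.

Choose $b$ corresponding to $v=2\tau$. The mass at distance more than $\tau/\sqrt\delta$ from $b$ is at most $5\delta$. For $1\le2^j\le1/\sqrt\delta$, the shell $2^j\tau<|x-b|\le2^{j+1}\tau$ has mass at most $5\cdot4^{-j}$. Apply Cauchy–Schwarz on each shell and on $B(b,\tau)$ to get, for every $k$,

$$
V(k,\tau)\le5\delta+Ck^{-1/2}. \tag{11}
$$

Now use (3) with $t=\hat\sigma$, and (4) with $t=\tau$ and $t'=\hat\sigma$. Put $z(k)=\mathbf EZ_{k,\tau}$. By (5), (10), (11) and the monotonicity of $J_1$ in $t$, we have $z(\hat k)\le C(\hat S/n)^{1/3}$. Hence, on $\Omega$,

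$$
\|\hat p_{\hat k,\hat\sigma}-p\|\le C\Big\{(\hat S/n)^{1/3}+W_{\hat k}+\max_k|Z_{k,\tau}-z(k)|\Big\},
$$

where $k$ runs over the powers of two in $[2,n]$.

By the variance bound in (5), the maximum has expectation at most $\sqrt{(\log_2n)/n}\le Cn^{-1/3}$.

On $\Omega$ we have $\hat S\le C(S+\log n)$, so $\hat k\ge k_0=c(n/(S+\log n))^{2/3}$. Sum $\mathbf EW_k\le C/k$ over the powers of two that are at least $k_0$. This gives $\mathbf EW_{\hat k}1_\Omega\le C/k_0\le C(S/n)^{1/3}$.

Finally, $\hat S\le\log(e+2M\hat\sigma)$ on $\Omega$, and $\mathbf E\hat\sigma\le\sigma$. Jensen's inequality gives $\mathbf E\hat S^{1/3}1_\Omega\le CS^{1/3}$. $\square$

**PROOF OF THEOREM 5:** Put $\gamma=1+\nu$ and $\alpha=\nu/\gamma<1/2$. We have $p\asymp(1+|x|)^{-\gamma}$ and $|p''|\le C(1+|x|)^{-\gamma-2}$, with $p''\ge cx^{-\gamma-2}$ for $x\ge1$.

For $t\ge1$, split $V$ at $|x|=(kt)^{1/\gamma}$ and $J_2$ at $|x|=t^{1/\gamma}$. Theorem 1 gives

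$$
\mathbf E\|\hat p_{k,t}-p\|\le C\{k^{-1/2}+(kt)^{-\alpha}+\epsilon^2t^\alpha\}.
$$

The stated choices make the three terms of the same order, which proves the upper bound.

Consider the kernel parent with bandwidth $b$. Evaluating Fourier transforms at a fixed frequency where the transform of $p$ is nonzero shows that $\|\omega_b*p-p\|\ge c\min(1,b^2)$. This is a lower bound for the risk.

If $b\le1$ and $x\ge C(1+nb)^{1/\gamma}$, then $B(x,b)$ contains no observation with probability at least $1/2$. So the risk is also at least $c(1+nb)^{-\alpha}$. Minimizing over $b$ gives $cn^{-2\alpha/(2+\alpha)}=cn^{-2\nu/(2+3\nu)}$.

For the nearest-neighbor parent, Lemma 7(a) gives the lower bound $ck^{-1/2}$ when $\epsilon\le c_0$. It therefore suffices to prove the lower bound $c\epsilon$ for all $k$ above a constant.

Given $r_k(x)=r$, the $k-1$ nearer observations are independent draws from $P$ conditioned on $B(x,r)$. Hence

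$$
\mathbf E\big[\hat p_{k,\infty}(x)\mid r_k(x)=r\big]=\xi\cdot(\omega_r*p)(x),\qquad\xi=\frac{k-1}{nPB(x,r)}.
$$

Fix a small $\eta>0$. For $k$ large enough, the event $|\xi-1|\le\eta$ has probability at least $1/2$, and on it $\epsilon/2\le PB(x,r)\le2\epsilon$. There are two cases.

Suppose $\epsilon$ is below a sufficiently small constant, and let $\epsilon^{-1/\nu}\le x\le2\epsilon^{-1/\nu}$. The bounds on $PB(x,r)$ force $x-r\ge1$ and $r\ge cx$. By convexity,

$$
(\omega_r*p)(x)-p(x)\ge cr^2x^{-\gamma-2}\ge c_1p(x).
$$

This range of $x$ has $P$-mass of order $\epsilon$.

Suppose instead that $\epsilon$ exceeds that constant. Then $r\ge c$, and $(\omega_r*p)(x)\le(1-c_1)p(x)$ on a fixed neighborhood of the mode.

In both cases $c_1$ does not depend on $\eta$. Take $\eta$ small compared with $c_1$. Conditional Jensen's inequality then gives $\mathbf E|\hat p_{k,\infty}(x)-p(x)|\ge cp(x)$ on the range considered. Integration gives the bound $c\epsilon$. $\square$

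## Appendix

**PROOF OF LEMMA 6:** If $|x-y|<h(x)$, the Lipschitz property gives

$$
h(x)\ge\frac{h(y)+|x-y|}3,\qquad 1-\frac{|x-y|}{h(x)}\le\frac{h(y)}{h(x)}. \tag{12}
$$

Since $\omega(z)\le C(1-|z|)_+$, it follows that

$$
\frac1{h(x)}\omega\Big(\frac{x-y}{h(x)}\Big)\le\frac{Ch(y)}{(h(y)+|x-y|)^2}. \tag{13}
$$

The right side has a bounded integral in $x$, which proves (a).

For (b), the level sets of $\omega$ are intervals. Integrating over levels gives

$$
|T_h\mu(x)|\le\sup_I|\mu I|\cdot\sup_{y'\in Q}\frac1{h(x)}\omega\Big(\frac{x-y'}{h(x)}\Big).
$$

For $y'\in Q$, both $|y'-y|$ and $|h(y')-h(y)|$ are at most $h(y)/4$. So the last supremum satisfies (13) with a larger constant. Integrate in $x$.

For (c), Taylor's formula gives $\|\phi_\rho*u-u\|\le\rho^2\|u''\|$ for $u\in C^2\cap L_1$. Write $f=(f-u)+u$ and take the infimum over $u$.

For (d), take $\phi$ smooth and put $v=\phi_\rho*f$. The same decomposition gives

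$$
\|f-v\|+\rho^2\|v''\|\le CK(f,\rho).
$$

Moreover, $h\le2\rho$ on the support of $v$. By Taylor's formula,

$$
T_hv(x)-v(x)=h(x)\int\Gamma\Big(\frac{x-y}{h(x)}\Big)v''(y)\,dy,
$$

where

$$
\Gamma(z)=\int_{|z|}^\infty(u-|z|)\,\omega(u)\,du\le C(1-|z|)_+^3 .
$$

By (12), the kernel $h(x)\Gamma((x-y)/h(x))$ is at most $Ch(y)^3/(h(y)+|x-y|)^2$. Hence

$$
\|T_hv-v\|\le C\int h^2|v''|\le C\rho^2\|v''\|.
$$

Apply (a) to $f-v$ to finish. $\square$

**PROOF OF LEMMA 7:** (a) Fix $x\in[1/2,3/2]$. On $[0,2]$ the density lies between two positive constants. Choose a constant $A\ge1$ with $2A\inf_{[0,2]}p\ge4$. Put $c_0=1/2A$ and $r_*=\min(a,A\epsilon)$. Then $r_*\asymp b$ and $r_*\le1/2$. For the kernel estimate, put $a=r_*=b$.

Suppose first that $r_*=a$ and that $na$ is bounded by a constant. Then $B(x,a)$ contains no observation with probability at least $c$. In that event the error at $x$ is $p(x)$, which gives the claim.

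Otherwise, let $N$ be the number of observations in the open interval of radius $h(x)$ about $x$. We claim that, with probability at least $1/2$,

$$
h(x)\le r_*\quad\text{and}\quad N\ge cnr_* . \tag{14}
$$

If $r_*<a$, then $PB(x,r_*)\ge4\epsilon$. Chebyshev's inequality gives $r_k(x)\le r_*$ with probability at least $7/9$, and then $N=k-1\ge cnr_*$.

If $r_*=a$ and $na$ is large, then $N$ is the smaller of $k-1$ and a binomial count with mean of order $na$. For the kernel estimate it is the count itself. Chebyshev's inequality again gives (14).

Given $h(x)$ and $N$, those $N$ observations are independent draws from $P$ conditioned on the interval. On the event (14), their kernel weights are bounded and have variance at least $c$, because $\omega$ is not constant on $[-1,1]$.

If $\Sigma$ is the sum of the weights and $\Sigma'$ is an independent copy, the second and fourth moments of $\Sigma-\Sigma'$ give $\mathbf E|\Sigma-\Sigma'|\ge c\sqrt N$. So $\Sigma$ has mean distance at least $c\sqrt N$ from any constant. The conditional mean error at $x$ is therefore at least

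$$
\frac{c\sqrt N}{nh(x)}\ge\frac c{\sqrt{nr_*}} .
$$

Integrate over $x$.

(b) We have $PB(x_0,2u)\le3\mu u$. With probability at least $5/8$, this interval holds fewer than $8n\mu u\le k$ observations. Assume that it does.

For $x\in B(x_0,u)$ we then have $h(x)\ge u$. The open interval of radius $h(x)$ about $x$ holds at most $8n\mu u$ observations. Indeed, if $u=a$ it lies inside $B(x_0,2u)$, and otherwise $8n\mu u=k$.

Each summand $h(x)^{-1}\omega((x-X_i)/h(x))$ is Lipschitz on $B(x_0,u)$, with derivative at most $C/u^2$. Its derivative vanishes almost everywhere on $\{x:|x-X_i|\ge h(x)\}$. So $\hat p_{k,t}$ has Lipschitz constant at most $C\mu/u$ on $B(x_0,u)$.

For $0<y\le cu$, the values of the estimate at $x_0-y$ and $x_0+y$ thus differ by at most $\mu/4$. The values of $p$ differ by at least $\mu/2$. Integrating over $y$ gives an error of at least $c\mu u\ge c\,\epsilon\min(1,\mu t)$. $\square$
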